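# A HALF-CUSTOMER CORRECTION FOR MULTIPLE DISPATCHES IN A POISSON PROCESS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A queue fed by a Poisson process of rate $\lambda$ is emptied at time $T$ and at $N$ earlier stopping times, chosen to minimize the expected total wait. Bell (1970) proposed a simple threshold rule and asked how far it is from optimal. We show that its loss is at most of order $\min(N,\sqrt{\lambda T})/\lambda$. The order $N$ is attained for the worst $T$, and the order $\sqrt{\lambda T}$ for the worst $N$. When the threshold is lowered by half a customer, the loss is at most an absolute constant times $1/\lambda$, for all $N$ and $T$. No other constant correction between 0 and 1 has this property.

## 1. INTRODUCTION

This paper answers the question with which Bell [3] closes. Customers reach an initially empty queue in a Poisson stream of rate $\lambda$. The queue is emptied at time $T$, and also at $N\ge1$ stopping times $\tau_1\le\dots\le\tau_N\le T$, called dispatches. The cost of a policy is the expected total time that customers spend waiting. Let $W_N(T)$ be the least possible cost.

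Ross [7] solved the case $N=1$. Bell characterized the optimal policy for every $N$, but its thresholds depend on the solutions of all smaller problems. He therefore suggested the case $\theta=0$ of the following rule, and left its degree of suboptimality open.

*Rule $\theta$, for $0\le\theta\le1$.* With $n$ dispatches unused and time $s$ remaining, dispatch as soon as

$$\text{number of customers present}\ \ge\ \lambda s/n-\theta. \tag{1}$$

The *loss* $\Delta_\theta(N,T)$ is the cost of this rule minus $W_N(T)$. We write $C,c$ for positive constants that may change from line to line. They are absolute unless we say otherwise.

**THEOREM 1:** *(a) For all $N$ and $T$, $\ \lambda\Delta_0(N,T)\le\min\{N-1,\ C\sqrt{\lambda T}\}$.*

*(b) Suppose $N\to\infty$ and $\lambda T/N\to m$, where $k<m<k+1$ for an integer $k\ge1$. Then*

$$\lambda\Delta_0(N,T)\sim\sqrt{2k(k+1-m)N/\pi}.$$

**THEOREM 2:** *Let $H_n=1+\frac12+\dots+\frac1n$. For fixed $N$ and $\theta\in[0,1]$,*

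$$\lim_{T\to\infty}\lambda\Delta_\theta(N,T)=\sum_{n=1}^N\frac{[(1-2\theta)n-H_n]^2}{8n(n+1)}. \tag{2}$$

**THEOREM 3:** *For all $N$, $T$ and $\lambda$, $\ \lambda\Delta_{1/2}(N,T)\le C$.*

Both orders in Theorem 1(a) are thus sharp. Theorem 2 gives $\sup_T\lambda\Delta_0\ge(\frac18-o(1))N$, and Theorem 1(b) with $m\downarrow1$ gives $\sup_N\lambda\Delta_0\ge(\sqrt{2/\pi}-o(1))\sqrt{\lambda T}$. The sum (2) is unbounded in $N$ for every $\theta\ne\frac12$. For $\theta=\frac12$, Theorem 3 says that no policy can save more than a bounded number of mean interarrival times, summed over all customers.

We know of no earlier bound on the loss of Bell's rule. Newell [6] treats a fixed number of dispatches with a deterministic arrival flow, and Gautam and Geunes [5] treat random arrivals under a long-run average cost.

The closest ideas come from online allocation. Bumpensanti and Wang [4] show that repeatedly solving a deterministic approximation can lose the square root of the horizon. Arlotto and Gurvich [1] obtain bounded regret in the multi-secretary problem by placing thresholds at midpoints, and rule $\frac12$ is the analogue of their policy. Their bound depends on the least atom of a finite distribution, whereas Theorem 3 is uniform in the mean batch size. Their comparison with a hindsight bound does not give this uniformity (see the end of Section 4). Like Wang and Wang [8] in dynamic pricing, we compare directly with the optimal policy. We locate its thresholds by adding up the one-step errors between two monotone recursions, a device familiar from numerical analysis [2].

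## 2. PRELIMINARIES

By a change of time scale we take $\lambda=1$. Put $W_N(t)=0$ for $t\le0$. *Stage $n$* is the period during which $n$ dispatches are unused, so stages occur in the order $N,N-1,\dots,1$. We define:

- $X_u\equiv$ the number of arrivals in $[0,u]$;
- $\Gamma_j\equiv$ the time of the $j$th arrival, with $\Gamma_0=0$;
- $S_n\equiv$ the time remaining at the end of stage $n$, with $S_{N+1}=T$;
- $r_n\equiv S_n/n$;
- $B_n\equiv$ the number of customers dispatched at the end of stage $n$.

When a single stage is considered, $X_u$ is counted from its start. We shall often use

$$Ee^{a(\Gamma_j-j)}\le e^{a^2j},\qquad |a|\le\tfrac12. \tag{3}$$

For a continuous nondecreasing function $G$ on the line, let

$$\tau_G=\inf\{u\ge0: X_u\ge G(t-u)\},\qquad \mathcal TG(t)=E\,G(t-\tau_G).$$

The operator $\mathcal T$ commutes with translations of the argument. For $\tau=\tau_G$,

$$G(t-\tau)\le X_\tau,\qquad\text{and}\qquad X_{\tau-}\le G(t-\tau)\ \text{ if }\tau>0. \tag{4}$$

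**LEMMA 1:** *Let $G$ and $Y$ be continuous and nondecreasing.*

*(a) If $y\ge0$ and $j=\lfloor y\rfloor+1$, then $G(t-\tau_G)>y$ if and only if $G(t-\Gamma_j)>y$.*

*(b) $-E\,(G-Y)^+(t-\tau_Y)\le\mathcal TY(t)-\mathcal TG(t)\le E\,(Y-G)^+(t-\tau_Y)$.*

PROOF: (a) If $G(t-\tau_G)>y$, then $\tau_G\ge\Gamma_j$ by (4), so $G(t-\Gamma_j)>y$. Conversely, let $G(t-\Gamma_j)>y$. For $u<\Gamma_j$ we have $X_u\le y<G(t-u)$, so $\tau_G\ge\Gamma_j$. In case of equality we are done. Otherwise (4) gives $G(t-\tau_G)\ge j>y$.

(b) If $\tau_G>\tau_Y$, then (4) and monotonicity give

$$Y(t-\tau_Y)\le G(t-\tau_G)\le G(t-\tau_Y).$$

If $\tau_G<\tau_Y$, both inequalities are reversed. Thus $G(t-\tau_G)$ always lies between $Y(t-\tau_Y)$ and $G(t-\tau_Y)$. Q.E.D.

The optimality assertion in the next lemma is Bell's. We include a proof because we also need the recursion.

**LEMMA 2:** *The derivative $Y_n=W_{n-1}'$ exists and is continuous and nondecreasing. The time $\tau_{Y_n}$ is optimal in stage $n$, and $Y_{n+1}=\mathcal TY_n$. Moreover,*

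$$(s-n+1)/n\le Y_n(s)\le s^+/n. \tag{5}$$

PROOF: We use induction, starting from $Y_1(s)=s^+$. By dynamic programming,

$$W_n(t)=\inf_\tau E\Big[\int_0^\tau X_u\,du+W_{n-1}(t-\tau)\Big].$$

On each path the bracket is convex in $\tau$ and is minimized at the stopping time $\tau=\tau_{Y_n}\le t^+$. The minimum is a convex function of $t$. Holding the minimizer fixed gives a differentiable function that touches it from above at $t$. The minimum is therefore differentiable, with derivative $Y_n(t-\tau)$. Taking expectations shows that $W_n$ is convex and differentiable, hence continuously differentiable, with $W_n'=\mathcal TY_n$.

For $t\ge0$ we have $t=EX_\tau+E(t-\tau)$. By (4), the first term lies between $Y_{n+1}(t)$ and $Y_{n+1}(t)+1$. By (5), the second lies between $nY_{n+1}(t)$ and $nY_{n+1}(t)+n-1$. This proves (5) for $n+1$. Q.E.D.

**LEMMA 3:** *Let $k\ge0$ be an integer, $J=n(k+1)$ and $D\ge0$. Then*

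$$\max\{k-Y_n(nk+D),\ Y_n(J-D)-k\}\le Ce^{-D/(2\sqrt J)}.$$

PROOF: If $n\le k$, both quantities are at most $(1-D/n)^+\le e^{-D/\sqrt J}$ by (5). Otherwise put $i=\lceil\sqrt J\rceil\le n$. Lemma 1(a) and Jensen's inequality give

$$(k-Y_{l+1}(t))^+\le E(k-Y_l(t-\Gamma_k))^+,\qquad (Y_{l+1}(t)-k)^+\le E(Y_l(t-\Gamma_{k+1})-k)^+.$$

Iterate down to $Y_i$ and apply (5). The two quantities are then at most

$$i^{-1}E\big(i-D\pm(\Gamma_j-j)\big)^+,$$

with $j=(n-i)k$ and $j=(n-i)(k+1)$ respectively. Now use $x^+\le e^{ax}/a$ and (3) with $a=1/(2\sqrt J)$. Q.E.D.

For rule $\theta$, define

$$d_n(k,s)=\begin{cases}(k-Y_n(s))^+,&s>n(k+\theta),\\ (Y_n(s)-k)^+,&s\le n(k+\theta),\end{cases}\qquad \ell_n(t)=E\int_0^t d_n(X_u,t-u)\,du.$$

**LEMMA 4:** *We have $\Delta_\theta(N,T)=\sum_{n=1}^NE\,\ell_n(S_{n+1})$. The function $d_n(k,s)$ vanishes unless $nk<s<n(k+1)$, and*

$$\ell_n(t)\le\sup_{k\le t/n}\ \sup_s\, d_n(k,s)\le1.$$

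PROOF: Let $\tau$ be the time chosen by rule $\theta$ in stage $n$ when $S_{n+1}=t$. Then $u<\tau$ exactly when $t-u>n(X_u+\theta)$. Hence $\ell_n(t)$ is the expected integral of $|X_u-Y_n(t-u)|$ between $\tau$ and $\tau_{Y_n}$. That is,

$$\ell_n(t)=E\Big[\int_0^\tau X_u\,du+W_{n-1}(t-\tau)\Big]-W_n(t).$$

These differences telescope to the loss.

The support of $d_n$ and the bound $d_n\le1$ follow from (5). The integrand of $\ell_n(t)$ therefore vanishes unless the increasing process

$$P_u=X_u-(t-u)/n \tag{6}$$

lies in $(-1,0)$. Once $P_u\ge-1$, one more arrival makes $P_u\ge 0$. So the expected time spent in that interval is at most 1. Q.E.D.

## 3. THE LOSS OF BELL'S RULE

Put $Z(u)=X_u-u$ and $z_n=Z(T-S_n)$. Let $R$ be the maximum of $Z$ on $[0,T]$ minus its minimum. Doob's inequality gives $ER\le4\sqrt T$. Counting arrivals shows that, for $a>b$ and any $j$,

$$S_b-jb=S_a-ja+\sum_{n=b}^{a-1}(j-B_n)+z_b-z_a. \tag{7}$$

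Under Bell's rule, $B_n=\lceil r_n\rceil$ almost surely.

**LEMMA 5:** *Under Bell's rule, the batch sizes in the stages $n>R$ differ from one another by at most 1.*

PROOF: Otherwise there are an integer $j$ and stages $a>b>R$ with $B_a$ and $B_b$ strictly on opposite sides of $j$. Take $a-b$ least, so that all intervening batches have size $j$. If $B_a<j<B_b$, then (7) gives $0<S_b-jb\le-a+R$. If $B_b<j<B_a$, it gives $-b\ge S_b-jb\ge-R$. Both are impossible. Q.E.D.

PROOF OF THEOREM 1(a): Since $d_1=0$, Lemma 4 gives the bound $N-1$. No policy costs more than $T^2/2$, so for the other bound we may assume $T\ge1$.

By (5), $d_n(k,s)=0$ for $s\le nk$. The compensation formula therefore turns $\ell_n(t)$ into the expected sum of $(X_{u-}-Y_n(t-u))^+$ over the arrival times $u$ of the stage. Again by (5), only an arrival that ends the stage can contribute. If the stage ends between arrivals, then $B_n=r_n$ and $B_n-1\le Y_n(S_n)$. Consequently

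$$\Delta_0=E\sum_n\big(B_n-1-Y_n(S_n)\big)^+.$$

Put $D_n=S_n-n(B_n-1)>0$. A term vanishes unless $B_n\ge2$, and then $nB_n\le2T$. By Lemma 3,

$$\Delta_0\le C\,E\sum_ne^{-D_n/(3\sqrt T)}. \tag{8}$$

Suppose a stage $a>R$ is followed by $q\ge1$ stages $n>R$ with the same batch size, the last being stage $b$. By Lemma 5 and (7) with $j=B_a-1$, we have $0<D_b\le D_a-q+R$. Thus $D_a\ge(q-R)^+$, which also holds when $q=0$. At most two sizes occur, so the sum in (8) is at most

$$R+2\sum_{q\ge0}e^{-(q-R)^+/(3\sqrt T)}\le3R+C\sqrt T.$$

Take expectations. Q.E.D.

PROOF OF THEOREM 1(b): Constants in this proof may depend on $m$. Put $p=\lfloor N^{2/3}\rfloor$ and $\omega=N^{0.01}$. Let $\mathcal A$ be the event that

$$|Z(u)-Z(v)|\le\omega\max(1,|u-v|)^{1/2}\quad\text{for all }u,v\in[0,T].$$

Chernoff bounds at integer times and the monotonicity of $X$ give $P(\mathcal A^c)\le N^{-10}$ for large $N$. The quantities below are at most $C(N+X_T)^2$, so $\mathcal A^c$ contributes $o(1)$ to their expectations. On $\mathcal A$ we have $R=O(N^{0.51})<p$.

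1\. *The cost in terms of batch sizes.* By compensation, the cost of any policy is $E\sum B(B-1)/2$, summed over all batches including the one at the horizon. Now

$$\frac{B(B-1)}2=kB-\frac{k(k+1)}2+\gamma(B),\qquad \gamma(B)=\frac{(B-k)(B-k-1)}2\ge0.$$

With $n$ batches and horizon $s$, the cost is thus $ks-nk(k+1)/2$ plus the *excess* $E\sum\gamma(B)$. The loss is a difference of two excesses.

Integrating Lemma 3 gives $W_{p-1}(s)=\int_0^s\lfloor u/p\rfloor du+O(\sqrt p)$ for $0\le s\le(k+1)p$. Hence, for $|s-kp|\le p$, the optimal excess with $p$ batches is $(kp-s)^++O(\sqrt p)$. By part (a), the same holds for Bell's rule.

Consider a policy which, on $\mathcal A$, uses only the sizes $k$ and $k+1$ in stages $n\ge p$ and has $|S_p-kp|\le p$. If it then continues optimally or by Bell's rule, its excess is

$$E[(kp-S_p)^+;\mathcal A]+O(N^{1/3}). \tag{9}$$

2\. *The optimal excess.* For stages $N,\dots,p$, prescribe sizes $k$ or $k+1$ whose sum is within 1 of $T-(k+\frac12)p$. This is possible because $k<m<k+1$. Dispatch whenever the prescribed size is reached, and continue optimally after stage $p$. On $\mathcal A$ we get $S_p=(k+\frac12)p+O(N^{0.51})$. By (9), the optimal excess is $O(N^{1/3})$.

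3\. *The excess of Bell's rule.* Work on $\mathcal A$. Since $r_N\to m$, we have $B_N=k+1$. By Lemma 5, the sizes in stages $n\ge p$ lie in $\{k,k+1\}$ or in $\{k+1,k+2\}$. In the second case, (7) with $a=N+1$ and $j=k+1$ gives $S_b<(k+1)b$ for all $b\ge p$, so $k+2$ does not occur. Hence (9) applies.

Put $U_n=S_n-kn$, so that $B_n=k+1$ if $U_n>0$ and $B_n=k$ otherwise. Put $n^*=(k+1)(N+1)-T\sim(k+1-m)N$. Up to and including the first stage $a$ with $U_a\le0$, (7) gives $U_n=n-n^*+O(N^{0.51})$. Therefore

$$a=n^*+O(N^{0.51}),\qquad S_a=kn^*+O(N^{0.51}).$$

Any $q$ consecutive stages with indices at least $p$ contain at most $(k+1)q$ arrivals, and so last at most $C(q+\omega^2)$. In particular $U_a\ge-C\omega^2$. If $p\le n\le a$ and $U_n>0$, let $n+q$ be the most recent earlier stage with $U_{n+q}\le0$. Then (7) gives

$$U_n\le-q+C\omega\sqrt{q+\omega^2}\le C\omega^2.$$

Also by (7), $-U_p\ge z_n-z_p-U_n$ for every $n\in[p,a]$. Equality holds for the least such $n$ with $U_n>0$, or for $n=a$ if there is none. It follows that

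$$(kp-S_p)^+=\max_{p\le n\le a}(z_n-z_p)+O(\omega^2)=\max_{T-kn^*\le u\le T}\big(Z(u)-Z(T)\big)+O(N^{0.35}).$$

The second step uses the definition of $\mathcal A$ and $S_p=O(N^{2/3})$.

By Donsker's theorem, with Doob's inequality for uniform integrability, the last maximum has expectation $(1+o(1))\sqrt{2kn^*/\pi}$. Subtracting the optimal excess completes the proof. Q.E.D.

## 4. A FIXED NUMBER OF DISPATCHES

PROOF OF THEOREM 2: At arrival times, the process (6) is a random walk with positive nonlattice steps of mean $(n+1)/n$. For bounded, piecewise continuous $h$ of compact support, the key renewal theorem gives

$$E\int_0^\infty h(P_u)\,du\to\frac n{n+1}\int h(x)\,dx\qquad(t\to\infty). \tag{10}$$

Under rule $\theta$ and under the optimal rule, $X_\tau\le(t-\tau)/n+1$. Hence $t-\tau\to\infty$ in probability.

Put $\alpha_n=(n-H_n)/2$. We claim that

$$Y_n(s)=(s-\alpha_n)/n+o(1)\qquad(s\to\infty). \tag{11}$$

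This holds for $n=1$. Assume it for $n$, and put $G(s)=(s-\alpha_n)/n$. By Lemma 1(b), $Y_{n+1}(t)-\mathcal TG(t)\to0$. Let $V=X_\tau-G(t-\tau)$ be the overshoot at $\tau=\tau_G$. Then

$$t=EX_\tau+E(t-\tau)=(n+1)\mathcal TG(t)+\alpha_n+EV.$$

By compensation and (10), $EV\to\frac n{n+1}\int_{-1}^0(1+x)\,dx=\alpha_{n+1}-\alpha_n$. This proves (11).

Replacing $Y_n$ by $G$ in $\ell_n(t)$ changes it by $o(1)$, since both integrands vanish unless $-1\le P_u\le0$. After the replacement, the integrand is $|P_u+\alpha_n/n|$ while $P_u$ lies between $-\theta$ and $-\alpha_n/n$, and is zero otherwise. By (10),

$$\ell_n(t)\to\frac n{2(n+1)}\Big(\theta-\frac{\alpha_n}n\Big)^2.$$

Each $S_{n+1}$ tends to infinity in probability, so Lemma 4 gives (2). Q.E.D.

By (11), $W_1(T)=T^2/4-T/8+o(T)$. Dividing the $X_T$ customers evenly in hindsight gives only the lower bound $T^2/4-T/4+O(1)$. That bound is thus too weak for Theorem 3 even when $N=1$.

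## 5. THE OPTIMAL THRESHOLDS

Rule $\frac12$ changes between batch sizes $k$ and $k+1$ at $s=n(k+\frac12)$. The optimal rule changes where $Y_n(s)=k$. By Lemma 1(a), passing from $Y_n$ to $Y_{n+1}$ translates by $\Gamma_j$ the part of the measure $dY_n$ on which $j-1<Y_n<j$. If $\Gamma_j-j$ were normal with a fixed variance, symmetry would preserve thresholds at the midpoints. We construct this symmetric recursion and compare it with the true one.

Throughout this section $k\ge k_0$ is an integer, where $k_0$ is a sufficiently large absolute constant. We define:

- $\sigma\equiv\sqrt k$;
- $\zeta\equiv$ a standard normal variable;
- $\varphi,\Phi\equiv$ the density and distribution function of $\sigma\zeta$;
- $g_j,F_j\equiv$ the density and distribution function of $\Gamma_j-j$.

**LEMMA 6:** *For $k/4\le j\le4k$ and all $x$,*

$$g_j(x)\le\frac C\sigma e^{-|x|/\sigma},\qquad |F_{j+1}(x)-F_j(x)|\le\frac Cke^{-|x|/\sigma},$$

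$$|g_j(x)-\varphi(x)|\le\frac C\sigma\Big(\frac1\sigma+\frac{|j-k|}k\Big)e^{-|x|/\sigma}.$$

PROOF: Let $M(z)=e^{-z}/(1-z)$. For $|\mathrm{Re}\,z|\le\frac12$ we have $|M(z)-1|\le C|z|^2$ and $|M(z)-e^{z^2/2}|\le C|z|^3$. On the lines $z=(\pm1+iy)/\sigma$,

$$|M(z)|^j\le e^4\Big(1+\frac{y^2}{2k}\Big)^{-j/2}\le C(1+|y|)^{-6},$$

and the last bound also holds for $|e^{jz^2/2}|$.

The transforms $\int e^{zx}(\cdot)\,dx$ of $g_j$, $F_j-F_{j+1}$, $g_{j+1}-g_j$ and $g_k-\varphi$ are

$$M^j,\qquad M^j(M-1)/z,\qquad M^j(M-1),\qquad M^k-e^{kz^2/2}.$$

On these lines they are bounded by $C(1+|y|)^{-3}$ times $1$, $\sigma^{-1}$, $\sigma^{-2}$ and $\sigma^{-1}$ respectively. Inversion along the line whose real part has the sign of $x$ supplies a further factor $C\sigma^{-1}e^{-|x|/\sigma}$. For the last assertion, add the differences of consecutive densities between $k$ and $j$. Q.E.D.

Let $n_0=1000$. For $n\ge n_0$ we define even functions $f_n$ of period $n$, with integral 1 over a period. Start with $f_{n_0}=1/n_0$. Given $f_n$, let $f_n^\circ$ and $\bar f_n$ have period $n+1$ and agree with $f_n$ on $[-n/2,n/2]$. On the *gap* $(n/2,n/2+1)$, let $f_n^\circ=0$ and $\bar f_n=f_n(n/2)$. Then put

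$$f_{n+1}=\varphi*f_n^\circ,\qquad G_n(s)=\int_{n/2}^sf_n(v)\,dv.$$

Each $f_n$ is smooth and positive, and

$$G_n(n(j+\tfrac12))=j\ \text{ for all integers }j,\qquad |G_n(s)-s/n+\tfrac12|\le1. \tag{12}$$

Let $\chi$ be the indicator of the complement of the gaps, so that $f_n^\circ=\chi\bar f_n$. The function $\chi-n/(n+1)$ has a primitive bounded by 1. Integration by parts gives, for integrable $\beta$ with integrable derivative,

$$\Big|\int\beta(t-v)\chi(v)\,dv-\frac n{n+1}\int\beta\Big|\le\int|\beta'|. \tag{13}$$

**LEMMA 7:** *For all $n\ge n_0$:*

*(a) $|f_n'|\le600f_n/k$ and $f_{n+1}\ge\bar f_n/2$;*

*(b) $f_n(v)\le Cn^{-1}e^{-cn/k}$ for $n/4\le v\le3n/4$.*

PROOF: 1. We prove by induction that

$$0\le-f_n'(v)\le\frac{600}k\Big(1-\frac{e^{-(n/2-v)/\sigma}}{100}\Big)f_n(v),\qquad0\le v\le n/2. \tag{14}$$

This holds at $n_0$. Assume it at $n$, so that $\log\bar f_n$ has Lipschitz constant $600/k$. Put $L=(n+1)/2$ and fix $u=L-\sigma z\in[0,L]$. Let

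$$\rho=f_n^\circ(u-\sigma\zeta)/\bar f_n(u),\qquad \psi=\min(e^{-\zeta},100),$$

so that $f_{n+1}(u)=\bar f_n(u)E\rho$.

By (13), $u-\sigma\zeta$ falls in a gap with probability at most $1/n+1/\sigma$. Hence

$$E(\rho-1)^2\le\frac1n+\frac1\sigma+E\big(e^{600|\zeta|/\sigma}-1\big)^2\le\frac1{400}.$$

In particular $f_{n+1}\ge\bar f_n/2$. Also $E\psi^2\le e^2$ and $E\psi\ge e^{1/2}-e^2/400>1.6$, since $(x-100)^+\le x^2/400$. The Cauchy–Schwarz inequality now gives

$$E\psi\rho\ge1.6-e/20\ge\tfrac43E\rho. \tag{15}$$

Let $Q(u,v)$ be the transition density at time $k$ of Brownian motion killed on leaving $(0,L)$. The distributional derivative of $f_n^\circ$ is odd and has period $2L$. By the method of images,

$$-f_{n+1}'(u)=\int_0^{n/2}Q(u,v)\,(-f_n'(v))\,dv+Q(u,n/2)f_n(n/2)\ge0. \tag{16}$$

Killing only at $L$ shows that $Q(u,v)\le\varphi(u-v)-\varphi(2L-u-v)$.

In the integral, use $Q(u,v)\le\varphi(u-v)$ and write $v=u-\sigma\zeta$. The bracket in (14) is at most $1-e^{-z}\psi/100$, which is nonnegative for every $\zeta$. We may therefore extend the integration to the whole line. By (15), the integral is at most

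$$\frac{600}k\bar f_n(u)\,E\Big[\Big(1-\frac{e^{-z}\psi}{100}\Big)\rho\Big]\le\frac{600-8e^{-z}}k\,f_{n+1}(u).$$

For the other term, $Q(u,n/2)\le\varphi(\sigma z-\frac12)-\varphi(\sigma z+\frac12)\le e^{-z}/k$, because $|x|e^{x-x^2/2}/\sqrt{2\pi}<0.9$ for all $x$. Moreover $f_n(n/2)\le\bar f_n(u)\le2f_{n+1}(u)$. Thus (16) is at most $(600-6e^{-z})f_{n+1}(u)/k$, which is (14) at $n+1$.

2\. Let $V_n$ have density $f_n$ on $[-n/2,n/2]$. Then $V_{n+1}$ is distributed as $V_n+\sigma\zeta$, with $\zeta$ independent, reduced modulo $n+1$. The reduction does not increase the absolute value, so

$$E\cosh(aV_n)\le\cosh(an_0)\,e^{a^2kn/2}.$$

With $a=1/(8k)$ this gives $P(|V_n|\ge n/8)\le Ce^{-n/(128k)}$. Part (b) follows because $f_n$ is nonincreasing on $[0,n/2]$ and symmetric about $n/2$. Q.E.D.

**LEMMA 8:** *Let $n\ge n_0$ and $\epsilon_n=1/n+1/\sigma$. There is an absolute constant $C_1$ such that, whenever $|t/(n+1)-k|\le\sigma+k/n$,*

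$$G_{n+1}(t-C_1\epsilon_n)\le\mathcal T(G_n^+)(t)\le G_{n+1}(t+C_1\epsilon_n).$$

PROOF: Let $j(v)$ be the integer nearest to $v/(n+1)$. Put $i=j(t)$ and $L=(n+1)/2$. Then $k/2\le i\le2k$ and $|i-k|/k\le C\epsilon_n$. Define $K(v)=F_{j(v)}(t-v)$ for $v>L$, and $K(v)=1$ for $v\le L$. We have

$$\mathcal T(G_n^+)(t)=\int_L^\infty K(v)f_n^\circ(v)\,dv,\qquad G_{n+1}(t)=\int\big[\Phi(t-v)-1_{\{v\le L\}}\big]f_n^\circ(v)\,dv.$$

The first identity comes from integrating Lemma 1(a) over $y=G_n(s)$ and substituting $v=s+j$ where $j-1<y<j$. In the second, both sides have derivative $f_{n+1}(t)$, and both vanish at $t=L$ by symmetry.

Put $\beta=F_i-\Phi$. The difference of the two expressions is $I_1+I_2$, where

$$I_1=\int\big[K(v)-F_i(t-v)\big]f_n^\circ(v)\,dv,\qquad I_2=\int\beta(t-v)\chi(v)\bar f_n(v)\,dv.$$

Write $x=t-v$. Lemma 7(a) gives

$$\bar f_n(v)\le\bar f_n(t)e^{|x|/(2\sigma)},\qquad |\bar f_n(v)-\bar f_n(t)|\le C\bar f_n(t)\frac{|x|}ke^{|x|/(2\sigma)}. \tag{17}$$

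1\. We claim that

$$|K(v)-F_i(x)|\le\frac Ck\Big(1+\frac{|x|}n\Big)e^{-|x|/\sigma}.$$

Since $|j(v)-i|\le1+|x|/n$, this follows from Lemma 6 when $k/4\le j(v)\le4k$. Otherwise $1+|x|/n\ge k/4$, and a bound $Ce^{-|x|/\sigma}$ suffices. If $j(v)<k/4$, then $x>0$, and (3) gives this bound for both $1-K(v)$ and $1-F_i(x)$. If $j(v)>4k$, then $x<-j(v)$, so $K(v)=0$, and (3) bounds $F_i(x)$.

Integrating the claim with the help of (17) gives $|I_1|\le C\epsilon_n\bar f_n(t)$.

2\. By Lemma 6, $|\beta(x)|\le C\epsilon_ne^{-|x|/\sigma}$ and $\int|\beta'|\le C\epsilon_n$. Also $\int\beta=0$, since both distributions have mean zero. By (17), replacing $\bar f_n(v)$ by $\bar f_n(t)$ changes $I_2$ by at most $C\epsilon_n\bar f_n(t)$. By (13), what remains obeys the same bound.

Thus $|\mathcal T(G_n^+)(t)-G_{n+1}(t)|\le C\epsilon_n\bar f_n(t)$. Take $C_1=4C$. For $k_0$ large, Lemma 7(a) gives $G_{n+1}'\ge\bar f_n(t)/4$ within distance $C_1\epsilon_n$ of $t$, and the lemma follows. Q.E.D.

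Lemma 8 covers only a window of values of $t$. We next show that the process is unlikely to leave it.

Under rule $\theta$ or the optimal rule, (4) and (5) give $|B_n-r_n|\le1$. Let $\xi_n=B_n-(S_{n+1}-S_n)$ be the batch size minus the duration of stage $n$. Then

$$r_n-r_{n+1}=\frac{\xi_n+(r_n-B_n)}{n+1}. \tag{18}$$

Write $E_n$ for expectation given the past at the start of stage $n$. If $r_{n+1}\le2m$ with $m\ge1$, then $B_n\le5m$. Optional stopping for $X_u-u$, $(X_u-u)^2-u$ and $(1+a)^{X_u}e^{-au}$ then gives

$$E_n\xi_n=0,\qquad E_n\xi_n^2=E_nB_n,\qquad E_ne^{a\xi_n}\le e^{5ma^2}\quad(|a|\le\tfrac12). \tag{19}$$

The last bound uses $a-\log(1+a)\le a^2$.

**LEMMA 9:** *Start rule $\theta$ or the optimal rule from $r_\nu=m$, where $\nu\le m^3$ and $m$ exceeds a sufficiently large absolute constant. With probability at least $1-m^{-10}$,*

$$|r_n-m|\le\tfrac13(\sqrt m+m/n)\qquad\text{for all }1\le n\le\nu. \tag{20}$$

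PROOF: Put $M_n=\sum_{i=n}^{\nu-1}\xi_i1_{\{r_{i+1}\le2m\}}/(i+1)$. By (19), $E\exp(\pm\sqrt{n/m}\,M_n)\le e^5$. Hence

$$P\big(|M_n|>\tfrac14(\sqrt m+m/n)\big)\le2e^5e^{-(\sqrt n+\sqrt{m/n})/4}\le2e^5e^{-m^{1/4}/2}.$$

With probability at least $1-m^{-10}$, none of these events occurs. The terms $r_n-B_n$ in (18) contribute at most $\log\nu\le\sqrt m/12$ in total. Downward induction on $n$ then shows that all the indicators equal 1 and that (20) holds. Q.E.D.

**LEMMA 10:** *There are absolute constants $C_2$ and $n_1\ge n_0$ with the following property. Let $k\ge k_0$, $n_1\le n\le k^3$ and $\delta=C_2(\log n+n/\sqrt k)$. Then, for $\theta=\frac12$,*

$$d_n(k,s)\le C\,\frac\delta n\,e^{-cn/k}\,1_{\{|s-n(k+1/2)|\le\delta\}}+2k^{-10}.$$

PROOF: We may assume $nk<s<n(k+1)$. Put $\delta_{n_0}=n_0$ and $\delta_{i+1}=\delta_i+C_1\epsilon_i$. Then $\delta_i\le Ci$, and $\delta_n\le\delta$ for a suitable $C_2$. For $t\ge0$ define

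$$e_i(t)=\big(Y_i(t)-G_i^+(t+\delta_i)\big)^+.$$

By (5) and (12), $e_i\le2$. Since $G_{n_0}(t)=t/n_0-\frac12$, we have $e_{n_0}=0$.

Run the optimal rule from $S_n=s$, and put $m=s/n$. If $r_{i+1}$ satisfies the inequality in (20), both points $S_{i+1}\pm\delta_i$ lie in the window of Lemma 8 for index $i$. That lemma, followed by Lemma 1(b) for $Y_i$ and $G_i^+(\cdot+\delta_i)$, gives

$$e_{i+1}(S_{i+1})\le\big(\mathcal TY_i(S_{i+1})-\mathcal T(G_i^+)(S_{i+1}+\delta_i)\big)^+\le E_i\,e_i(S_i).$$

Stop at index $n_0$ or at the first failure of (20). Lemma 9 yields $e_n(s)\le2k^{-10}$. The same argument applies to $(G_i^+(t-\delta_i)-Y_i(t))^+$, using the other halves of Lemmas 1(b) and 8 and the fact that $\mathcal T(G_i^+)\ge0$. Therefore

$$G_n(s-\delta)-2k^{-10}\le Y_n(s)\le G_n(s+\delta)+2k^{-10}.$$

Let $s_0=n(k+\frac12)$, so that $G_n(s_0)=k$. Apart from the error $2k^{-10}$, the quantity $d_n(k,s)$ vanishes for $|s-s_0|>\delta$, and elsewhere it is at most $G_n(s_0+\delta)-G_n(s_0-\delta)$. For $n_1$ and $k_0$ large we have $\delta\le n/4$, so Lemma 7(b) applies. Q.E.D.

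## 6. THE LOSS OF THE CORRECTED RULE

PROOF OF THEOREM 3:

1\. *The early stages.* If $r_{n+1}^2<n+1$, only sizes $k\le3\sqrt n$ enter $\ell_n(S_{n+1})$. Lemma 3 with $D\ge n/2$ and Lemma 4 give

$$\ell_n(S_{n+1})\le C\exp(-n^{1/4}/8),$$

which is summable in $n$. By the Markov property, we may therefore start at the first index $\nu$ for which $m=r_\nu$ satisfies $\nu\le m^2$. The remaining loss is at most $m^2$, so we may assume that $m$ exceeds any given absolute constant. In this proof $\sigma=\sqrt m$.

Let $\mathcal G_n$ be the event that $0.6m\le r_i\le1.4m$ for $n<i\le\nu$. By Lemma 9, $P(\mathcal G_n^c)\le m^{-10}$. Since $\ell_n\le1$, it remains to bound

$$\sum_{n_1\le n<\nu}E[\ell_n(S_{n+1});\mathcal G_n].$$

We divide this sum into blocks $q\le n<2q$, where $q\le m^2$ is a power of 2.

2\. *The loss in one stage.* For a given block, put

$$\delta=3C_2(\log2q+q/\sigma),\qquad h=2\sigma+\delta,\qquad b=h/q,\qquad w(r)=\sum_{k\in\mathbb Z}e^{-|r-k-1/2|/b}.$$

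On $\mathcal G_n$, write $r=r_{n+1}$ and $t=(n+1)r$. Then

$$\ell_n(t)=\sum_k\int_0^td_n(k,s)P(X_{t-s}=k)\,ds.$$

Terms with $k>2m$ vanish. Terms with $k<m/2$ have $t-s\ge50m$ on their support, so together they are at most $\int_{50m}^\infty P(X_u<m/2)\,du\le Ce^{-m}$.

For $m/2\le k\le2m$, Lemma 10 applies, with a width no greater than the present $\delta$. If $|s-n(k+\frac12)|\le\delta$, then $t-s-k-1$ is within $h$ of $(n+1)(r-k-\frac12)$. Since $\sqrt k\le h$, Lemma 6 gives

$$P(X_{t-s}=k)=g_{k+1}(t-s-k-1)\le\frac C\sigma e^{-|r-k-1/2|/b}.$$

The errors $2k^{-10}$ contribute at most $Cm^{-10}$, by the occupation bound in the proof of Lemma 4. Altogether, on $\mathcal G_n$,

$$\ell_n(S_{n+1})\le Cm^{-10}+C\frac{\delta^2}{q\sigma}e^{-cq/m}\,w(r_{n+1}). \tag{21}$$

3\. *Visits to the thresholds.* We claim that

$$\sum_{n\text{ in the block}}E[w(r_{n+1});\mathcal G_n]\le Ch(1+q/m). \tag{22}$$

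The function $w$ has period 1 and mean $2b$. Choose $\Psi$ of period 1 with $\Psi''=w-2b$. Then $|\Psi'|\le2b$, and the oscillation of $\Psi$ is at most $2b$.

On $\mathcal G_n$, (18) and (19) give $m/2\le E_n\xi_n^2\le5m$ and $E_n[\xi_n^2e^{|\xi_n|/\sigma}]\le Cm$. By the Cauchy–Schwarz inequality,

$$E_n[\xi_n^2e^{-|\xi_n|/\sigma}]\ge cm.$$

Also $w(r+x)\ge w(r)e^{-|x|/b}$, which is at least $w(r)e^{-|\xi_n|/\sigma}$ when $|x|\le|\xi_n|/(n+1)$.

Apply Taylor's formula to the increment $\xi_n/(n+1)$ in (18), and the bound on $\Psi'$ to the rest of the increment. On $\mathcal G_n$ we obtain

$$E_n[\Psi(r_n)-\Psi(r_{n+1})]\ge\frac{cm}{q^2}w(r_{n+1})-\frac{Cbm}{q^2}-\frac{2b}q.$$

The indices $n$ for which $\mathcal G_n$ occurs form an interval. The corresponding increments of $\Psi$ therefore add up to at most $2b$ within the block. The block has at most $q$ stages, so the left side of (22) is at most $Cb(q^2/m+q)$, as claimed.

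4\. *Summation.* Since $q\le m^2$, we have $h\le C\sigma(1+q/m)$. By (21) and (22), a block contributes at most

$$Cqm^{-10}+C\Big(\frac{(\log2q)^2}q+\frac qm\Big)\Big(1+\frac qm\Big)^2e^{-cq/m}.$$

The sum of this expression over the powers of 2 up to $m^2$ is bounded independently of $m$. Q.E.D.

In words, Bell's rule rounds the expected number of future arrivals per remaining service upward to obtain a batch size. The corrected rule rounds it to the nearest integer, and this removes all but a bounded part of the loss.

The proof shows that the constant in Theorem 3 is finite, but it gives no useful numerical value. By Theorem 2, the constant is at least $\sum_{n\ge1}H_n^2/(8n(n+1))=\frac38\sum_{n\ge1}n^{-3}\approx0.451$. We do not know its best value. Formula (11) suggests the refinement $\theta=(n-H_n)/(2n)$ in stage $n$. We leave open whether the loss of that rule tends to zero, uniformly in $N$, as $\lambda T/N\to\infty$.
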